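# An Axiomatic Derivation of KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

### Representation and Order Independence Force the Soft Bellman Equation

**Abstract.** We characterize Kullback–Leibler (KL) regularized reinforcement learning among all rules that update a policy from a reward in finite Markov decision processes. We consider rules that are continuously differentiable and respond to small rewards. We ask that the outcome depend neither on redundant states and actions nor on the order in which two rewards are processed. No objective, value function or discount factor is assumed. First, we classify the representation-independent learning dynamics that are linear in the reward: they are the natural policy gradients with a discount sequence of subexponential growth. We then show that order independence makes this sequence geometric. Next, we recover the whole rule. It solves the soft Bellman equation for a fixed utility of the reward and a fixed discount factor in $(-1,1]$. Finally, we show on explicit examples that none of the axioms can be dropped.

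## 1. Introduction

An agent that follows a policy $\pi$ is handed a new reward $r$. Which policy should it adopt? In linearly solvable control [27], maximum-entropy inverse reinforcement learning [30] and the fine-tuning of language models [31], the usual answer is the policy $\tilde\pi$ that maximizes

$$
\mathbb E^{\tilde\pi}\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)-\log\frac{\tilde\pi(a_t|s_t)}{\pi(a_t|s_t)}\Big).\tag{1}
$$

This formula makes several choices. The penalty is a relative entropy, time is discounted geometrically, and the randomness of the environment is averaged with no attitude to risk. Each choice has well-known alternatives. We show that all three follow from two consistency requirements on the update itself.

**Justifications of Entropy Regularization.** Objective (1) has been derived from variational inference [13, 15] and from maximum causal entropy [30]. Eysenbach and Levine [7] ask which question it answers, and exhibit problems with uncertain or adversarial rewards for which it is optimal. These arguments construct a problem that (1) solves. They do not exclude other updates, and much of the algorithmic theory holds for general convex regularizers [9].

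**Axioms for Updating and Discounting.** For a single probability distribution, uniqueness theorems are classical. Shore and Johnson [25] and Csiszár [5] derive relative entropy from consistency axioms; see [28] for a recent treatment. In one-state learning models, invariance under merging of responses goes back to Bush, Mosteller and Thompson [2], and commuting updates to Luce [16]. The closest sequential result is due to Fudenberg and Strzalecki [8]. They characterize discounted logit choice in finite decision trees, but their axioms include Luce's choice axiom at each stage, time separability and a recursivity condition. Axiomatic derivations of discounting [1, 12, 22] start from preferences and do not yield a regularizer.

**Invariance and Natural Policy Gradients.** Čencov's theorem [4] singles out the Fisher metric by invariance. Montúfar, Rauh and Ay [18] study invariant metrics on conditional distributions, and Wolfer and Watanabe [29] study embeddings that preserve the geometry of Markov kernels. Entropy-regularized optimal policies lie on the flow of Kakade's natural policy gradient [11, 19], and the underlying geometry is dually flat [17]. These works concern metrics and the methods derived from them. The rules considered here need not come from a metric or from an optimization problem.

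**Scope and Contributions.** To our knowledge, no Shore–Johnson type theorem was known for policy updates in Markov decision processes (MDPs). We prove one. An update is *representation independent* if it commutes with MDP homomorphisms, and *order independent* if any two rewards can be processed in either order.

1. **Classification of learning dynamics (Theorem 3.6).** Every continuous, representation-independent dynamic that is linear in the reward is a natural policy gradient for some discount sequence. Kakade's dynamic is, up to speed, the only one that never decreases the average reward.
2. **Geometric discounting (Proposition 4.2).** Order independence forces the discount sequence to be geometric. When the reward has several components, they share one discount factor.
3. **Characterization of KL-regularized control (Theorem 4.4).** The continuously differentiable, responsive rules with both properties are exactly the soft Bellman updates for $\psi\circ r$, where $\psi$ is a nonconstant $C^1$ utility and $\gamma\in(-1,1]$. For $\gamma\ge0$ they maximize (1) with $r$ replaced by $\psi\circ r$, where $\gamma=1$ means the long-run average.

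Section 2 states the axioms and checks that KL-regularized control satisfies them. Section 3 determines the first-order behavior of a rule. Section 4 uses commutators to determine the rule itself. Section 5 tests other standard updates against the axioms.

## 2. Environments, Policies and Update Rules

### 2.1 Induced Dynamics

An **environment** $M$ consists of a finite state set $\mathcal S$, finite nonempty action sets $\mathcal A_s$, and transition laws $\mathcal T(s,a,\cdot)$ such that every state can be reached from every other. We write $\mathcal E$ for the set of state-action pairs and $\Pi_M$ for the manifold of strictly positive policies. A **system** is a pair $\Sigma=(M,\pi)$. It is **rational** if all its probabilities are rational. Continuity and differentiability in $\mathcal T$ always refer to kernels with a fixed support.

For $f:\mathcal S\to\mathbb R$ and $r:\mathcal E\to\mathbb R$, set

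$$
\mathcal Tf(s,a)=\sum_{s'}\mathcal T(s,a,s')f(s'),\qquad \bar r(s)=\sum_a\pi(a|s)r(s,a),\qquad Pf=\overline{\mathcal Tf}.
$$

Functions of the state are also regarded as functions on $\mathcal E$. The chain $P$ is irreducible, and $\mu$ denotes its stationary distribution.

A **score** is a function $u$ on $\mathcal E$ with $\bar u=0$. We identify it with the tangent vector $\dot\pi=\pi u$ and write

$$
\langle u,v\rangle_\pi=\mu(\overline{uv}),\qquad P_uf=\overline{u\,\mathcal Tf}.
$$

The **advantage at lag $j$** is the score

$$
\Delta_jr(s,a)=\mathbb E^\pi[r(s_j,a_j)\mid s_0=s,a_0=a]-\mathbb E^\pi[r(s_j,a_j)\mid s_0=s].
$$

Thus $\Delta_0r=r-\bar r$ and $\Delta_jr=(\mathcal T-P)P^{j-1}\bar r$ for $j\ge1$.

Let $p$ be the period of $P$, and let $\tau:\mathcal S\to\mathbb Z_p$ increase by one along every transition. Each level set of $\tau$ has mass $1/p$. Let $\mathcal F_{\rm per}$ be the space of functions of $\tau$, and $\mathcal F_0$ the space of functions with zero $\mu$-mean on each level set. Then $\mathbb R^{\mathcal S}=\mathcal F_{\rm per}\oplus\mathcal F_0$, and $P$ preserves both summands.

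Call a matrix **stable** if its spectral radius is less than one. By the Perron–Frobenius theorem, the operator $P_0$ that equals $P$ on $\mathcal F_0$ and zero on $\mathcal F_{\rm per}$ is stable.

**Lemma 2.1.** *If $\limsup_j|\beta_j|^{1/j}\le1$, then $\sum_{j\ge0}\beta_j\Delta_jr$ converges and is smooth in $(\mathcal T,\pi)$.*

*Proof.* The next value of $\tau$ does not depend on the action, so $\mathcal T-P$ vanishes on $\mathcal F_{\rm per}$. Hence

$$
\sum_{j\ge1}\beta_j\Delta_jr=(\mathcal T-P)\,\phi(P_0)\,\bar r,\qquad \phi(z)=\sum_{j\ge1}\beta_jz^{j-1}.\tag{2}
$$

The function $\phi$ is holomorphic on the unit disc, and $P_0$ is stable and smooth in $(\mathcal T,\pi)$. ∎

### 2.2 Reductions and Axioms

**Definition 2.2 (Reduction).** A *homomorphism* $h:M'\to M$ [24] consists of a map $\kappa:\mathcal S'\to\mathcal S$ and surjections $\alpha_{s'}:\mathcal A'_{s'}\to\mathcal A_{\kappa s'}$ such that

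$$
\kappa_\#\mathcal T'(s',a',\cdot)=\mathcal T(\kappa s',\alpha_{s'}a',\cdot).
$$

It is a *reduction* of $(M',\pi')$ to $(M,\pi)$ if also $(\alpha_{s'})_\#\pi'(\cdot|s')=\pi(\cdot|\kappa s')$ for every $s'$. We write $h^*r(s',a')=r(\kappa s',\alpha_{s'}a')$.

A reduction forgets distinctions that are irrelevant to the smaller system. The pullback $h^*$ commutes with $\mathcal T$, with averaging over actions, and therefore with $P$ and $\Delta_j$. Moreover $\kappa_\#\mu'=\mu$. We will use two further facts.

* Call a system **uniform** if all states have the same action set $\Omega$ and the policy is uniform. Every system with a rational policy is the image of a uniform system under a reduction: split each action into a suitable number of identical copies.
* Definition 2.2 also makes sense without irreducibility. Since paths project and lift, a reduction then maps each recurrent class onto a recurrent class. It restricts to a reduction between these classes, which are systems.

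**Definition 2.3 (Update Rule).** Fix $m\ge1$. An *update rule* assigns a map $U_r:\Pi_M\to\Pi_M$ to every environment $M$ and every reward $r:\mathcal E\to\mathbb R^m$. We consider four axioms.

* **(A1) Representation independence.** If $h$ reduces $(M',\pi')$ to $(M,\pi)$, then it reduces $(M',U_{h^*r}\pi')$ to $(M,U_r\pi)$.
* **(A2) Order independence.** $U_rU_{r'}=U_{r'}U_r$ for all $r,r'$.
* **(A3) Differentiability.** The map $(\mathcal T,\pi,r)\mapsto U_r\pi$ is $C^1$.
* **(A4) Responsiveness.** For some system and some constant $c\in\mathbb R^m$, the derivative of $r\mapsto U_r\pi$ at $r\equiv c$ is not zero.

Scalar rewards are the case $m=1$. Axiom (A2) does not require that two updates amount to one update with reward $r+r'$.

### 2.3 KL-Regularized Control

For $\gamma\in(-1,1]$, let $\mathcal N_\gamma\subset\mathbb R^{\mathcal E}$ be the space of shaping terms [21]

$$
\gamma\mathcal TV-V-\lambda,\qquad V\in\mathbb R^{\mathcal S},
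$$

where $\lambda=0$ if $\gamma<1$ and $\lambda\in\mathbb R$ is arbitrary if $\gamma=1$. Define $\Theta(\pi)=\log\pi+\mathcal N_\gamma$. The next proposition is essentially known for $\gamma\ge0$ [3, 9, 19, 20]. We prove it in the form we need.

**Proposition 2.4 (Soft Bellman Update).** *The map $\Theta:\Pi_M\to\mathbb R^{\mathcal E}/\mathcal N_\gamma$ is a diffeomorphism. For $g:\mathcal E\to\mathbb R$, set $K_g\pi=\Theta^{-1}(\Theta\pi+g)$. Then:*

1. *$K_g\pi=\pi\exp(g+\gamma\mathcal TV-V-\lambda)$, where*
$$
V(s)+\lambda=\log\sum_a\pi(a|s)\exp\big(g(s,a)+\gamma\mathcal TV(s,a)\big).\tag{3}
$$
2. *$K_g\pi$ is smooth in $(\mathcal T,\pi,g)$, and the score of $t\mapsto K_{tg}\pi$ at $t=0$ is $\sum_j\gamma^j\Delta_jg$.*
3. *If $h$ reduces $\pi'$ to $\pi$, then it reduces $K_{h^*g}\pi'$ to $K_g\pi$.*
4. *For $0\le\gamma<1$, the policy $K_g\pi$ maximizes (1) with reward $g$ from every initial state. For $\gamma=1$ it maximizes the long-run average of the same summand.*

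*Proof.* **1. Bijectivity.** The function in item 1 is a policy exactly when (3) holds. For $|\gamma|<1$ the right side of (3) is a contraction in the supremum norm, so there is exactly one solution.

For $\gamma=1$, take the solutions $V_{\gamma'}$ for $0<\gamma'<1$. They satisfy $(1-\gamma')\|V_{\gamma'}\|_\infty\le\|g\|_\infty$. By Jensen's inequality, $k=V_{\gamma'}-\min V_{\gamma'}$ satisfies $Pk\le k+2\|g\|_\infty$. Hence

$$
P(s,s')k(s')\le k(s)+2\|g\|_\infty .
$$

Following paths from a zero of $k$ bounds $k$ uniformly in $\gamma'$. Any limit point of $(k,(1-\gamma')\min V_{\gamma'})$ as $\gamma'\to1$ solves (3).

For uniqueness, suppose $\log(\pi_1/\pi_2)=\mathcal TV-V-\lambda$. Averaging under the two stationary state-action laws gives

$$
\mu_1\big(\mathrm{KL}(\pi_1\|\pi_2)\big)=-\lambda=-\mu_2\big(\mathrm{KL}(\pi_2\|\pi_1)\big),
$$

so $\pi_1=\pi_2$.

**2. Differentiation.** The Jacobian of (3) in $(V,\lambda)$ is $(V,\lambda)\mapsto(I-\gamma\tilde P)V+\lambda$, where $\tilde P$ is the chain of $K_g\pi$. It is invertible, provided that for $\gamma=1$ we fix $V$ at one state. The implicit function theorem gives smoothness.

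The score at $t=0$ is $g+\gamma\mathcal T\dot V-\dot V-\dot\lambda$, where $(\dot V,\dot\lambda)$ solves the Poisson equation $(I-\gamma P)\dot V+\dot\lambda=\bar g$. This score equals $\Delta_0g+\gamma(\mathcal T-P)\dot V$, which is $\sum_j\gamma^j\Delta_jg$ by (2).

**3. Reductions.** The pullback of a solution of (3) solves (3) for $(\pi',h^*g)$. Summing item 1 over the fibers of $\alpha_{s'}$ gives item 3.

**4. Optimality.** For every policy $\tilde\pi$,

$$
g-\log(\tilde\pi/\pi)=-\log(\tilde\pi/K_g\pi)+(V-\gamma\mathcal TV+\lambda).
$$

The last term contributes a quantity independent of $\tilde\pi$, by telescoping. The first term has nonpositive mean under $\tilde\pi$ in each state, and it vanishes when $\tilde\pi=K_g\pi$. ∎

## 3. First-Order Analysis and Learning Dynamics

A **linear dynamic** assigns to every system a linear map $X$ from scalar rewards to scores, continuously in $(\mathcal T,\pi)$. It is **representation independent** if every reduction satisfies

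$$
\sum_{a':\,\alpha_{s'}a'=a}\pi'(a'|s')\,(X'h^*r)(s',a')=\pi(a|\kappa s')\,(Xr)(\kappa s',a).\tag{4}
$$

This is the derivative of (A1). Throughout the section, $X$ is such a dynamic. We split $r=(r-\bar r)+\bar r$ and treat the two parts separately.

### 3.1 Centered Rewards

**Proposition 3.1.** *There is a constant $\beta_0$ such that $Xv=\beta_0v$ for every score $v$ of every system.*

*Proof.* Consider a uniform system with one state and $|\Omega|\ge2$. Permutations of $\Omega$ are reductions, so $X$ commutes with them. It therefore acts on centered functions as a scalar $\beta_0$. This scalar does not depend on $\Omega$, because $\Omega\times\Omega'$ reduces to both factors.

Now take any uniform system. Choosing a permutation of $\Omega$ in each state defines a reduction to the one-state system. Its action maps are bijective, so by (4), $X$ multiplies the pullback of a centered function by $\beta_0$.

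Pull back $1_a-1_{a'}$ twice: once with the identity in all states, and once with $a$ and $a'$ exchanged in a single state $s$. The difference is $2(1_{(s,a)}-1_{(s,a')})$, and these functions span the scores. Equation (4) extends the conclusion to rational policies, and continuity extends it to all policies. ∎

### 3.2 State Rewards and the Stationary Pairing

The response to a reward $f$ that depends only on the state is determined by the bilinear form

$$
B_\Sigma(u,f)=\langle u,Xf\rangle_\pi .
$$

Since reductions preserve stationary distributions, (4) gives

$$
B_{\Sigma'}(h^*u,h^*f)=B_\Sigma(u,f).\tag{5}
$$

A generic system has no useful reduction. To compare two systems, we will instead build larger systems that reduce to them and to common reference systems.

We first replace a score by a fair coin. If $|u|<1$ everywhere, let $\Sigma^u$ have the states of $\Sigma$, actions $(a,\epsilon)$ with $\epsilon=\pm1$, policy $\pi(a|s)(1+\epsilon u(s,a))/2$, and transitions that ignore $\epsilon$. In every state $\epsilon$ is uniform, so it is a score.

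**Lemma 3.2.** *Let $u$ be a rational score with $|u|<1$. Then $B_\Sigma(u,f)=B_{\Sigma^u}(\epsilon,f)$ for every $f$. This quantity vanishes when $f\in\mathcal F_{\rm per}$.*

*Proof.* Choose $N$ such that all values $N(1+u)/2$ are integers. Append to each action of $\Sigma$ a uniform label $k\in\mathbb Z_N$ that does not affect the transition. Choose signs $\epsilon_0(s,a,k)$ whose average over $k$ is $u(s,a)$, and set $\epsilon_i(s,a,k)=\epsilon_0(s,a,k+i)$.

Each map $(a,k)\mapsto(a,\epsilon_i)$ is a reduction to $\Sigma^u$. Hence $B(\epsilon_i,f)=B_{\Sigma^u}(\epsilon,f)$ in the labelled system. The average of the $\epsilon_i$ is the pullback of $u$, which proves the identity.

Next consider the deterministic cycle $\mathbb Z_p$ with two equally likely actions. The system $\Sigma^u$ reduces to it through $(\tau,\epsilon)$ and also through $(\tau,-\epsilon)$. For $f\in\mathcal F_{\rm per}$, equation (5) gives $B(\epsilon,f)=B(-\epsilon,f)$. ∎

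The next lemma provides one noise law that absorbs finitely many centered perturbations. It rests on the classical representation of a centered function as a coboundary (compare [14]).

**Lemma 3.3 (Absorbing Noise).** *For $l=1,\dots,n$, let $\nu_l$ be a rational probability on a finite set, and let $\xi_l$ be an $\mathbb R^d$-valued function with mean zero under $\nu_l$. Let $D\subset\mathbb R^d$ be finite and nonempty. There is a finitely supported law $\omega$, whose support contains $D$, with the following property: for each $l$ there is a coupling $(Y,W)$ of $\nu_l$ and $\omega$ such that $W+\xi_l(Y)$ has law $\omega$.*

*Proof.* Write $\nu_l$ as the uniform law on a list $y_1,\dots,y_N$, with repetitions. Set $\zeta_k=\sum_{i\le k}\xi_l(y_i)$, so that $\zeta_0=\zeta_N=0$. For a uniform index $I$, put $Y_l=y_I$ and $W_l=\zeta_{I-1}$. Then $W_l+\xi_l(Y_l)=\zeta_I$ has the same law as $W_l$.

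Take these pairs independent, and add an independent $W_0$ that is uniform on $D$. The law $\omega$ of $W=W_0+\dots+W_n$ has the required properties. ∎

### 3.3 Linear Models

Fix $p,d\ge1$. A **linear model** is a triple $(A,C,b)$, where $A,C\in\mathbb Q^{d\times d}$, the matrix $A$ is stable, and $b:\mathbb Z_p\to\mathbb Q^d$. A **realization** of it consists of:

* a rational system with a rational score $u$;
* a map $\tau:\mathcal S\to\mathbb Z_p$ that increases by one along every transition, where $p$ need not be the period;
* a map $\Phi:\mathcal S\to\mathbb Q^d$ such that

$$
P\Phi=A\Phi,\qquad P_u\Phi=C\Phi+b\circ\tau .
$$

The operators $P$, $P_u$ and the form $B$ act on $\Phi$ coordinate by coordinate.

**Proposition 3.4 (Comparison Principle).** *The vector $B(u,\Phi)$ is the same for all realizations of a linear model.*

*Proof.* Fix two realizations. We express $B(u,\Phi)$ for each of them through the same pair of reference systems.

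**1. Normalization.** Choose a norm on $\mathbb R^d$ in which $\|A\|<1$. Multiply $(u,C,b)$ by a small positive rational, and then $(\Phi,b)$ by a positive integer. This multiplies $B(u,\Phi)$ by the same factor in both realizations. We may therefore assume that $|u|<1$, that $\Phi$ is integer valued, and that $A_\epsilon=A+\epsilon C$ has norm at most $\theta<1$ for $\epsilon=\pm1$.

In $\Sigma^u$, the law of $a$ given $(s,\epsilon)$ is $\pi(a|s)(1+\epsilon u(s,a))$. The next state $s^+$ satisfies

$$
\Phi(s^+)=A_\epsilon\Phi(s)+\epsilon b(\tau s)+\xi+\eta,\tag{6}
$$

where

$$
\xi=\mathcal T\Phi(s,a)-A_\epsilon\Phi(s)-\epsilon b(\tau s),\qquad \eta=\Phi(s^+)-\mathcal T\Phi(s,a).
$$

Given $(s,\epsilon)$, the variable $\xi$ is a centered function of $a$. Given $(s,a)$, the variable $\eta$ is a centered function of $s^+$.

Let $\lfloor\cdot\rfloor$ denote the coordinatewise integer part, and set

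$$
R_0=\max_t\|b(t)\|+\sup_x\|x-\lfloor x\rfloor\|,\qquad R=1+\frac{R_0}{1-\theta}.
$$

Apply Lemma 3.3 to all these conditional laws, for both realizations at once, with $D=\{z\in\mathbb Z^d:\|z\|\le R\}$. Let $\omega$ be the resulting law.

**2. The reference systems.** For $\iota\in\{0,1\}$, take states $(t,z)\in\mathbb Z_p\times\mathbb Z^d$. The action is a pair $(\epsilon,w)$, where $\epsilon$ is a fair sign and $w\sim\omega$ is independent of it. The environment draws $W'\sim\omega$ and moves to

$$
\big(t+1,\ \lfloor A_\epsilon z+\iota\epsilon b(t)+w+W'\rfloor\big).\tag{7}
$$

Since $\theta<1$, every sufficiently large ball in $z$ is a finite set that the dynamics cannot leave.

The state $(0,0)$ is accessible from every state. Indeed, steps with $w=W'=0$ eventually give $\|z\|\le R$. Then $y=\lfloor A_\epsilon z+\iota\epsilon b(t)\rfloor$ lies in $D$, and the choice $w=-y$, $W'=0$ leads to $z=0$. This last move can be repeated until $t=0$.

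Hence there is a single recurrent class, and it is finite. Call the corresponding system $Z_\iota$. It depends only on the model and on $\omega$.

**3. A common extension.** For either realization, take states $(s,z)$ with $z$ in a large ball of $\mathbb Z^d$. The action is $(\epsilon,a,w)$. Here $\epsilon$ is fair, and $(a,w)$ is drawn from the coupling that Lemma 3.3 attaches to $(s,\epsilon)$. The action set is the support of this law. The environment draws $(s^+,W')$ from the coupling attached to $(s,a)$ and sets

$$
z^+=\lfloor A_\epsilon z+w+W'\rfloor .
$$

Restrict to a recurrent class. The resulting system has three reductions:

| Target | State map | Action map |
|---|---|---|
| $\Sigma^u$ | $s$ | $(a,\epsilon)$ |
| $Z_0$ | $(\tau s,\ z)$ | $(\epsilon,\ w)$ |
| $Z_1$ | $(\tau s,\ z+\Phi(s))$ | $(\epsilon,\ w+\xi)$ |

The first two follow from the marginals of the couplings. For the third, $\Phi(s^+)$ is an integer vector, so (6) gives

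$$
z^++\Phi(s^+)=\big\lfloor A_\epsilon(z+\Phi(s))+\epsilon b(\tau s)+(w+\xi)+(W'+\eta)\big\rfloor .
$$

Given the state and $\epsilon$, the variable $w+\xi$ has law $\omega$. Given the state and the whole action, $W'+\eta$ has law $\omega$. This is (7) with $\iota=1$.

**Conclusion.** All three reductions preserve $\epsilon$. Write $\Phi=(z+\Phi)-z$. By (5) and Lemma 3.2,

$$
B_\Sigma(u,\Phi)=B_{Z_1}(\epsilon,z)-B_{Z_0}(\epsilon,z).
$$

The right side is the same for both realizations. ∎

**Proposition 3.5 (Holomorphic Calculus).** *There is a holomorphic function $\phi$ on the unit disc, with real Taylor coefficients, such that every realization of every linear model satisfies*

$$
B(u,\Phi)=\phi(A)\,b_{\rm av},\qquad b_{\rm av}=\frac1p\sum_tb(t).
$$

*Proof.* **1. Standard realizations.** Let $A_0$ be a real stable matrix, and choose a norm in which $\|A_0\|<1$. Take a finite set $H\subset\mathbb Q^d$ in the unit ball whose convex hull contains the closed ball of radius $\|A_0\|$ in its interior. For $y\in H$, the point $A_0y$ is then the barycenter of a strictly positive probability vector $q_y$ on $H$.

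Since $H$ spans $\mathbb R^d$ affinely, there is a rational linear map $L:\mathbb R^d\to\mathbb R^H$ such that $Lx$ has total mass $0$ and first moment $x$. The vector $q_y-LA_0y$ has mass $1$ and first moment $0$. Approximate it by a rational vector $\rho_y$ with the same two properties and with $\rho_y+LA_0y>0$.

On the state set $\mathbb Z_p\times H$, let the action $y'\in H$ move $(t,y)$ to $(t+1,y')$. For $A$ near $A_0$, define

$$
\pi(\cdot|t,y)=\rho_y+LAy,\qquad (\pi u)(t,y,\cdot)=L\big(Cy+b(t)\big),\qquad \Phi(t,y)=y.\tag{8}
$$

For rational data this realizes $(A,C,b)$. Thus every model has a realization. Let $\Lambda(A,C,b)$ be the common value given by Proposition 3.4. By (8), it is $\mathbb Q$-linear in $(C,b)$.

**2. Removing $C$ and the period.** If $\Phi$ realizes $(A,C,0)$, then so does $-\Phi$. Hence $\Lambda(A,C,0)=0$.

Replacing $\tau$ by $\tau-1$ shows that $\Lambda(A,0,b)$ is unchanged by cyclic shifts of $b$. We may therefore replace $b$ by its average. A realization with constant $b$ is also a realization with $p=1$. It follows that

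$$
\Lambda(A,C,b)=F(A)\,b_{\rm av}
$$

for a real matrix $F(A)$. The value of $B(u,\Phi)$ in (8) is continuous in real $A$ near $A_0$. So $F$ extends continuously to all real stable matrices.

**3. Intertwining.** Let $A,A',S$ be rational, with $A,A'$ stable and $SA=A'S$. If $\Phi$ realizes $(A,0,b)$, then $S\Phi$ realizes $(A',0,Sb)$. Therefore $SF(A)=F(A')S$. Taking for $S$ a coordinate projection or an invertible matrix, and using continuity, we obtain for real matrices

$$
F(A\oplus A')=F(A)\oplus F(A'),\qquad F(SAS^{-1})=SF(A)S^{-1}.
$$

**4. Holomorphy.** We use a block-matrix argument from free analysis [10]. For $z\in\mathbb C$, let $[z]$ be the real $2\times2$ matrix of multiplication by $z$. If $|z|<1$, then $F([z])$ commutes with $[\mathrm i]$. Hence $F([z])=[\phi(z)]$ for a continuous function $\phi$.

For $z'\ne z$, conjugate $[z]\oplus[z']$ by the block unitriangular matrix with upper right block $[1/(z'-z)]$. This gives

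$$
F\begin{pmatrix}[z]&I\\0&[z']\end{pmatrix}=\begin{pmatrix}[\phi(z)]&\left[\dfrac{\phi(z')-\phi(z)}{z'-z}\right]\\0&[\phi(z')]\end{pmatrix}.
$$

The left side has a limit as $z'\to z$, so $\phi$ is holomorphic. For real $x$ we have $[x]=x\oplus x$, so $\phi(x)=F(x)$ is real.

A real matrix with distinct eigenvalues is similar over $\mathbb R$ to a direct sum of real scalars and blocks $[z]$. Thus $F(A)=\phi(A)$ for such matrices, and for all stable matrices by continuity. ∎

### 3.4 The Classification

**Theorem 3.6 (Representation-Independent Dynamics).** *A linear dynamic is representation independent if and only if*

$$
Xr=\sum_{j\ge0}\beta_j\Delta_jr
$$

*for a real sequence with $\limsup_j|\beta_j|^{1/j}\le1$ that is the same for all systems.*

*Proof.* Sufficiency follows from Lemma 2.1 and the identity $\Delta_jh^*=h^*\Delta_j$.

For necessity, write $\phi(z)=\sum_{j\ge1}\beta_jz^{j-1}$ for the function of Proposition 3.5. Take a rational system with period $p$ and a rational score $u$. If $\mathcal F_0\neq0$, let the coordinates of $\Phi$ form a rational basis of $\mathcal F_0$. Then $P\Phi=A\Phi$ with $A$ rational and stable.

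Decomposing along $\mathcal F_0\oplus\mathcal F_{\rm per}$ gives $P_u\Phi=C\Phi+b\circ\tau$, with $b_{\rm av}=\mu(P_u\Phi)$. Hence

$$
B(u,\Phi)=\sum_{j\ge1}\beta_jA^{j-1}\mu(P_u\Phi)=\sum_{j\ge1}\beta_j\,\mu(P_uP^{j-1}\Phi)=\sum_{j\ge1}\beta_j\langle u,\Delta_j\Phi\rangle_\pi .
$$

For $f\in\mathcal F_{\rm per}$, we have $B(u,f)=0$ by Lemma 3.2 after rescaling $u$, and also $\Delta_jf=0$.

Rational scores span all scores, so $Xf=\sum_{j\ge1}\beta_j\Delta_jf$ for every state function $f$ of a rational system. By continuity this holds for all systems. Finally, $\Delta_j\bar r=\Delta_jr$ for $j\ge1$, and Proposition 3.1 gives $X(r-\bar r)=\beta_0\Delta_0r$. ∎

**A Test Environment.** The coefficients can be read from the following environment $M_{i,n}$, where $1\le i\le n$. States $s_0,\dots,s_n$ form a cycle, and $e_l$ is the state-action pair that advances from $s_l$. At $s_0$ and at $s_i$, a second action starts a deterministic detour outside the cycle that ends at $s_0$. The detours have the lengths that make every excursion from $s_0$ last $n+1$ steps.

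Let $x$ and $y$ be the log-odds of advancing at $s_0$ and $s_i$, and let $\sigma$ be the logistic function. The velocity of a log-odds coordinate is the difference between the scores of the two actions. No action has any effect after the next visit to $s_0$. Therefore, for $i\le l\le n$,

$$
X1_{e_0}=\beta_0\,\partial_x,\qquad X1_{s_i}=\beta_i\,\partial_x,\qquad X1_{e_l}=\beta_l\,\sigma(y)\,\partial_x+\beta_{l-i}\,\partial_y.\tag{9}
$$

In particular, the sequence $(\beta_j)$ is unique.

**Corollary 3.7 (Natural Policy Gradient).** *A representation-independent linear dynamic never decreases the average reward $J=\mu(\bar r)$ if and only if it is a nonnegative multiple of Kakade's natural policy gradient $\sum_j\Delta_jr$.*

*Proof.* For $r=t1_{e_0}+t'1_{s_i}$ we have $J=(t+t')\sigma(x)/(n+1)$. By (9), $\dot J$ has the sign of $(t+t')(\beta_0t+\beta_it')$. This is nonnegative for all $t,t'$ only if $\beta_i=\beta_0\ge0$.

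Conversely, the policy gradient formula ([26]; see also [6, Proposition 3.2]) states that the derivative of $J$ along a score $u$ is $\langle u,\sum_j\Delta_jr\rangle_\pi$. This is nonnegative for $u=\sum_j\Delta_jr$. ∎

## 4. Second-Order Analysis and Order Independence

In Sections 4.1 and 4.2, the rule $U$ satisfies (A1)–(A4), and $c$ is the constant in (A4).

### 4.1 Derivation of the Discount Factor

**Lemma 4.1.** *Under (A1) and (A3), every constant reward leaves every policy unchanged.*

*Proof.* In a uniform system with one state, (A1) makes the updated policy invariant under all permutations, so it is uniform. Any uniform system reduces to this one with identity action maps, so its policy also stays uniform. Axiom (A1) extends the claim to rational policies, and continuity extends it to all policies. ∎

Define the score $Xr=\partial_t\log U_{c+tr}\pi\,|_{t=0}$. Differentiating (A1) gives (4). We apply Theorem 3.6 to each of the $m$ components of the reward and obtain

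$$
Xr=\sum_{j\ge0}\Delta_j(\beta_j\cdot r),\qquad \beta_j\in\mathbb R^m .
$$

By (A4), the vectors $\beta_j$ are not all zero. By Lemma 2.1, each $Xr$ is a smooth vector field on $\Pi_M$.

Differentiating $U_rU_{c+tr'}=U_{c+tr'}U_r$ at $t=0$ shows that every update preserves every such field:

$$
DU_r(\pi)\big[Xr'(\pi)\big]=Xr'(U_r\pi).\tag{10}
$$

**Proposition 4.2 (Geometric Discounting).** *We have $\beta_0\ne0$ and $\beta_j=\gamma^j\beta_0$ for some $\gamma\in(-1,1]$.*

*Proof.* **1. The fields commute.** Let $\varphi_t$ be the local flow of $Xr'$. By (10), $U_{c+\delta r}$ maps integral curves of $Xr'$ to integral curves. Thus $U_{c+\delta r}\varphi_t\pi=\varphi_tU_{c+\delta r}\pi$ whenever $\varphi_t\pi$ is defined. Differentiating at $\delta=0$ shows that $\varphi_t$ preserves $Xr$. Hence $[Xr,Xr']=0$.

**2. Computation of the bracket.** Let $i\ge1$, $j\ge0$ and $v,v'\in\mathbb R^m$. In $M_{i,i+j}$, take $r=v1_{e_i}$ and $r'=v'1_{e_{i+j}}$. By (9),

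$$
[Xr,Xr']=\big((\beta_0\cdot v)(\beta_{i+j}\cdot v')-(\beta_i\cdot v)(\beta_j\cdot v')\big)\,\sigma'(y)\,\partial_x .
$$

Therefore

$$
\beta_0\otimes\beta_{i+j}=\beta_i\otimes\beta_j.\tag{11}
$$

If $\beta_0=0$, the case $i=j$ makes every $\beta_i$ zero, which is excluded. The case $i=1$ now gives $\beta_{j+1}=\gamma\beta_j$ with $\gamma=\beta_0\cdot\beta_1/|\beta_0|^2$. The growth condition in Theorem 3.6 gives $|\gamma|\le1$.

**3. Exclusion of $\gamma=-1$.** Suppose $\gamma=-1$. Take states $1,2$ and three deterministic actions: $e$ from $1$ to $2$, $e'$ from $2$ to $1$, and a loop at $2$. The chain is aperiodic, so $I+P$ is invertible. With $g=\beta_0\cdot r$, equation (2) gives

$$
Xr=g-\mathcal TV-V,\qquad V=(I+P)^{-1}\bar g .
$$

State $1$ has only one action, so $Xr(e)=0$ and $V(1)+V(2)=g(e)$. In the coordinate $x=\log\pi(e')\in(-\infty,0)$, we obtain $Xr=(g(e')-g(e))\,\partial_x$.

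By (10), each $U_r$ is a translation $x\mapsto x+\Psi(r)$. It maps $(-\infty,0)$ into itself, so $\Psi\le0$. But $\Psi(c)=0$ and $D\Psi(c)\ne0$, a contradiction. ∎

### 4.2 Derivation of the Utility

We now use the chart $\Theta$ and the maps $K_g$ for this value of $\gamma$, and write $\mathcal N=\mathcal N_\gamma$. By Proposition 2.4, the field $Xr'$ is constant in this chart, with value $\beta_0\cdot r'+\mathcal N$. These values fill $\mathbb R^{\mathcal E}/\mathcal N$. By (10), the derivative of $U_r$ in the chart is the identity. Hence

$$
U_r=K_{\Psi_M(r)},\qquad \Psi_M(r)\in\mathbb R^{\mathcal E}/\mathcal N,
$$

where $\Psi_M$ is $C^1$, does not depend on the policy, and vanishes at $r\equiv c$.

**Proposition 4.3 (Pointwise Utility).** *There is a $C^1$ function $\psi:\mathbb R^m\to\mathbb R$ such that $\Psi_M(r)=\psi\circ r+\mathcal N$ for all $M$ and $r$.*

*Proof.* Call a homomorphism $h:M'\to M$ a *duplication* if it is the identity on states. The shaping terms of $M'$ are then exactly the pullbacks of those of $M$. In particular, they take equal values on copies of an action.

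**1. Duplications.** We claim that

$$
\Psi_{M'}(h^*r)=h^*\Psi_M(r).\tag{12}
$$

Let $\pi'$ spread the mass of a policy $\pi$ evenly over the copies of each action. Exchanging two copies is a reduction of $(M',\pi')$ to itself that fixes $h^*r$. By (A1), $U_{h^*r}\pi'$ gives equal mass to copies. So any representative of $\Psi_{M'}(h^*r)$ has the form $h^*g$.

The policy $K_{h^*g}\pi'$ reduces to $K_g\pi$ by Proposition 2.4, and to $U_r\pi$ by (A1). Hence $g$ represents $\Psi_M(r)$.

**2. Locality.** We claim that for every pair $e\in\mathcal E$ and every $v\in\mathbb R^m$,

$$
D\Psi_M(r)[v1_e]\in\mathbb R\,1_e+\mathcal N.\tag{13}
$$

Let $M_2$ and $M_3$ have two and three copies of $e$. We regard functions on $\mathcal E$ as functions on these environments. If $e^1$ is the first copy in $M_2$, we can write

$$
D\Psi_{M_2}(r)[v1_{e^1}]=\ell\,1_{e^1}+g+\mathcal N
$$

for some number $\ell$ and some function $g$ on $\mathcal E$.

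Let $I$ be a nonempty proper subset of the three copies in $M_3$. There is a duplication $M_3\to M_2$ that sends exactly $I$ to $e^1$. Differentiating (12) gives

$$
D\Psi_{M_3}(r)[v1_I]=\ell\,1_I+g+\mathcal N .
$$

The left side is additive in $I$. Comparing two singletons with their union shows that $g\in\mathcal N$. Summing over the three singletons and applying (12) to $M_3\to M$ proves (13).

**3. Comparison with a bandit.** Let $M^+$ have two copies $(e,+)$ and $(e,-)$ of every pair $e$. The difference of the values of $\Psi_{M^+}$ at $(e,+)$ and $(e,-)$ is well defined. By (13), it depends only on the rewards $x,y\in\mathbb R^m$ at these two copies. Call it $\chi_e(x,y)$. By (12), $\chi_e(x,x)=0$.

When $M$ has one state and one action, $M^+$ is the two-armed bandit, and we denote this function by $\chi$. We claim that $\chi_e=\chi$ for every $M$ and $e$.

Give reward $x$ to all $+$ copies and reward $y$ to all $-$ copies. Start from $\pi\in\Pi_M$ together with an independent fair sign. Forgetting everything except the sign is a reduction to the bandit.

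Let $g$ represent $\Psi_{M^+}$ at this reward. After the update, the conditional probability of $+$ given $e$ is $\sigma(\chi_e(x,y))$. The marginal policy on $M$ is

$$
\tilde\pi=K_{\tilde g}\pi,\qquad \tilde g=\log\frac{\exp g(\cdot,+)+\exp g(\cdot,-)}2 .
$$

By (A1), in every state $s$,

$$
\sum_a\tilde\pi(a|s)\,\sigma\big(\chi_{(s,a)}(x,y)\big)=\sigma\big(\chi(x,y)\big).
$$

As $\pi$ ranges over $\Pi_M$, so does $\tilde\pi$. This proves the claim.

**Conclusion.** Set $\vartheta(x)=\partial_1\chi(x,x)=-\partial_2\chi(x,x)$. Consider a reward on $M^+$ pulled back from a reward $r$ on $M$. By (13), the derivative of $\Psi_{M^+}$ in the direction $v1_{(e,\pm)}$ is a multiple of $1_{(e,\pm)}$. By Step 3, the multiple is $\vartheta(r(e))\cdot v$ for both signs. Adding the two and using (12) gives

$$
D\Psi_M(r)[v1_e]=\big(\vartheta(r(e))\cdot v\big)\,1_e+\mathcal N.\tag{14}
$$

Applied to the two-armed bandit itself, (14) says that $\partial_1\chi(x,y)=\vartheta(x)$ for all $y$. So $\psi(x)=\chi(x,c)$ is $C^1$ with gradient $\vartheta$. By (14), the maps $\Psi_M$ and $r\mapsto\psi\circ r+\mathcal N$ have the same derivative. Both vanish at $r\equiv c$, so they are equal. ∎

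### 4.3 The Full Characterization

**Theorem 4.4 (Characterization of KL-Regularized Control).** *An update rule satisfies (A1)–(A4) if and only if there are $\gamma\in(-1,1]$ and a nonconstant $C^1$ function $\psi:\mathbb R^m\to\mathbb R$ such that, in every environment,*

$$
U_r\pi(a|s)=\pi(a|s)\exp\big(\psi(r(s,a))+\gamma\mathcal TV(s,a)-V(s)-\lambda\big),
$$

*where $(V,\lambda)$ solves the soft Bellman equation (3) with $g=\psi\circ r$. The number $\gamma$ is unique, and $\psi$ is unique up to an additive constant.*

*Proof.* Propositions 4.2 and 4.3 give $U_r=K_{\psi\circ r}$. Constants belong to $\mathcal N_\gamma$, so a constant $\psi$ would give the identity rule, contrary to (A4).

Conversely, $K_{\psi\circ r}$ satisfies (A1) and (A3) by Proposition 2.4. It satisfies (A2) because translations commute. On the two-armed bandit with rewards $x,y$, it adds $\psi(x)-\psi(y)$ to the log-odds. This gives (A4) at any $c$ with $\nabla\psi(c)\ne0$, and it determines $\psi$ up to a constant. Equation (9) then determines $\gamma$. ∎

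**Corollary 4.5 (Additive Updates).** *A rule satisfies (A1), (A3) and $U_{r'}U_r=U_{r+r'}$ if and only if $U_r=K_{\beta\cdot r}$ for some $\beta\in\mathbb R^m$ and $\gamma\in(-1,1]$.*

*Proof.* Additivity implies (A2). If (A4) holds, Theorem 4.4 applies. The bandit then shows that $\psi-\psi(0)$ is additive, hence linear.

If (A4) fails, then $\partial_tU_{tr}\pi=\partial_\delta U_{\delta r}(U_{tr}\pi)|_{\delta=0}=0$. So $U_r=U_0$, which is the identity by Lemma 4.1, and we take $\beta=0$. The converse follows from Proposition 2.4. ∎

**Remark (Sign of the Discount).** The axioms do not say that reward is desirable. For $m=1$, suppose in addition that raising the reward of an action, or of the state it leads to, never makes that action less likely in $M_{1,1}$. At a constant reward $c$ we have $\beta_0=\psi'(c)$ and $\beta_1=\gamma\psi'(c)$. By (9), $\psi$ is then nondecreasing and $\gamma\in[0,1]$.

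**Remark (Scope).** The axioms are imposed on all finite environments with tabular policies. A task with a fixed horizon is included by returning to a start state after the last step. We do not classify rules that are defined only on episodic tasks or only on restricted policy classes.

## 5. Examples

We compare KL-regularized control with other updates. Throughout, $m=1$ and $0<\gamma<1$.

### 5.1 Description of the Environment

We use $M_{1,1}$ with the reward $r=t1_{e_1}$. In log-odds coordinates, the update $K_r$ is

$$
(x,y)\mapsto(x+\gamma v,\ y+t),\qquad v=\log\frac{1+\exp(y+t)}{1+\exp y}.
$$

The increments $v$ telescope, which is why successive updates commute.

### 5.2 Results

**One Natural Policy Gradient Step.** Let $Q_r^\pi$ be the discounted action value of $\pi$. The rule $U_r\pi\propto\pi\exp Q_r^\pi$ satisfies (A1), (A3) and (A4). It acts by

$$
(x,y)\mapsto\big(x+\gamma t\sigma(y),\ y+t\big).
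$$

Starting from $y=0$, apply $t=\log2$ and $t=2\log2$. The two orders increase $x$ by $\frac{11}6\gamma\log2$ and $\frac95\gamma\log2$. So (A2) fails, although the rule agrees with $K_r$ to first order.

**Risk-Seeking Backups.** Treating control as exact inference leads to backups in which $\mathcal TV$ is replaced by $\log\mathcal T\exp V$ [15]. The discounted version satisfies (A1), (A3) and (A4), by the proof of Proposition 2.4. It equals $K_r$ on deterministic environments, and these determine $(\gamma,\psi)$.

Now let the advancing action at $s_0$ fall into the detour with probability $1/2$. The rule increases $x$ by $\gamma\log\frac{1+\exp v}2$, whereas $K_r$ increases it by $\gamma v/2$. By Theorem 4.4, the rule violates (A2).

**Non-Geometric Discounting.** The hyperbolic weights $\beta_j=1/(1+j)$ and the truncated weights $\beta_j=1_{j<n}$, with $n\ge2$, define representation-independent dynamics. Both violate (11). No rule satisfying (A1)–(A3) has either of them as its derivative at a constant reward.

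**Representation-Dependent Temperature.** The rule $U_r\pi\propto\pi\exp(|\mathcal A_s|\,r)$ satisfies (A2), (A3) and (A4). It violates (A1), since duplicating an arm of a bandit changes the temperature.

**Boltzmann Rationality.** Let $Q_r^*$ be the optimal unregularized action value, and set $U_r\pi\propto\pi\exp Q_r^*$, as in Bayesian inverse reinforcement learning [23]. The function $Q_r^*$ does not depend on $\pi$ and commutes with homomorphisms. So (A1) and (A2) hold, and (A4) holds on bandits. The rule acts by

$$
(x,y)\mapsto\big(x+\gamma\max(t,0),\ y+t\big).
$$

It is locally Lipschitz but not differentiable. Hence (A3) cannot be weakened to continuity, or even to local Lipschitz continuity.

**The Identity.** The rule that ignores the reward satisfies every axiom except (A4).
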